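\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\tZ}{\widetilde{\mathbf{Z}}}
\newcommand{\Id}{\mathbf{Id}}
\newcommand{\mub}{\overline{\mu}_T}
\newcommand{\smax}{\overline{\sigma}^2_{\max}}
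\newcommand{\ER}{\mathrm{ER}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{A Short Analysis of Differentially Private Kernelized Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the USCA algorithm of Pavlovic, Salgia and Zhao for kernel bandits with stochastic contexts. Their main theorem states that USCA is $\varepsilon$-jointly differentially private and has error rate $\widetilde\cO(\sqrt{\gamma_T/T}+\gamma_T/(T\varepsilon))$ for every eigendecay exponent $\beta_p>1$, where $\gamma_T$ is the information gain. We give a short analysis that imports no concentration result beyond the scalar Bernstein inequality. For $\beta_p\ge 4/3$ it proves the theorem with the algorithm unchanged. For $1<\beta_p<4/3$ we show by a counterexample that the theorem is false as printed. The cause is a single parameter, the number of simulated contexts. Once that number is raised, the same proof gives the claimed privacy and error rate for all $\beta_p>1$, with no further assumption and no further query.
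\end{abstract}

\section{Introduction}

In a contextual kernel bandit, a learner sees a context $c_t\in\cC$ drawn from a distribution $\kappa$, plays an action $x_t\in\cX$, and observes $f(x_t,c_t)$ corrupted by noise. The unknown function $f$ lies in the reproducing kernel Hilbert space (RKHS) of a known kernel. After $T$ rounds the learner must recommend an action $\widehat x_T(c)$ for a new context $c$. The recommendation is judged by its error rate
\begin{align*}
\ER=\mathop{\E}_{c\sim\kappa}\Big[\max_{x\in\cX}f(x,c)-f(\widehat x_T(c),c)\Big],
\end{align*}
which should be small for every $f$ in a ball of the RKHS.

\subsection{Private Kernel Bandits}

When each round corresponds to a person, later actions should reveal little about that person's context and reward. Joint differential privacy (JDP) formalizes this requirement \cite{SS18}. Pavlovic, Salgia and Zhao \cite{PSZ25} meet it with an algorithm called USCA. It explores uniformly, fits a ridge estimator whose covariance operator is computed from $KT$ simulated points, and recommends through the exponential mechanism. With $K=\lceil T/\gamma_T\rceil$, their Theorem~4.1 asserts that USCA is $\varepsilon$-JDP and that, with probability $1-\delta$,
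\begin{align}\label{eq:target}
\ER=\widetilde\cO\Big(\sqrt{\frac{\gamma_T}{T}}+\frac{\gamma_T}{T\varepsilon}\Big)
\end{align}
whenever the kernel eigenvalues are $\cO(j^{-\beta_p})$ with $\beta_p>1$.\footnote{The statement in \cite{PSZ25} writes $\cO$; the logarithmic factors are displayed in its Appendix~C. We use the numbering of the arXiv version.}

The argument in \cite{PSZ25} passes through the Gaussian process posterior mean. It compares two empirical covariance operators with their expectation, bounds the gap between the two estimators by five terms, and controls the RKHS norm of each estimator. It also relies on three lemmas of \cite{SVZ24} and on the confidence bound of \cite{VBJ21}.

\subsection{Main Results}

We analyze the estimator directly. After rescaling by the population covariance, its error is exactly the sum of two centered i.i.d.\ sums, a regularization bias, and a term that is quadratic in the covariance error; see \eqref{eq:decomp}. Bernstein's inequality handles the two sums, and the Cauchy--Schwarz inequality handles the rest. The covariance error is bounded by a moment recursion, and the connection to $\gamma_T$ is made by taking one expectation. We prove both steps in full. The posterior mean and the covariance of the real data never appear, and we invoke no result of \cite{PSZ25,SVZ24,VBJ21}.

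The proof, which occupies Appendices~A--C, works for all $\beta_p>1$ and all $K\ge1$. It yields \eqref{eq:target} with one extra term, $\widetilde\cO(\gamma_T^{3/2}/(KT))$. This term is absorbed in two cases:
\begin{itemize}
\item for the original $K=\lceil T/\gamma_T\rceil$, when $\beta_p\ge4/3$;
\item for any $K\ge\gamma_T/\sqrt T$, when $\beta_p>1$.
\end{itemize}
The remaining case is the original $K$ with $1<\beta_p<4/3$, and no proof can cover it. For each such $\beta_p$, Appendix~D constructs an instance that meets all the assumptions and violates \eqref{eq:target} by a power of $T$. For $\beta_p<5/4$ the error does not even tend to zero. The construction plays no role in the proof of the upper bound.

\subsection{Related Work}

\paragraph{Kernel-based bandits.} Information gain entered the subject in \cite{SKKS10}, along with the determinant identity used below. Its growth under bounded eigenfunctions was studied in \cite{VKP21}, and \cite{JAT26} gives sharp rates under other hypotheses. That it dominates the effective dimension is known \cite{CKJ21,SVZ24}. The analysis of random exploration in \cite{SVZ24} splits the spectrum and uses the matrix Chernoff and noncommutative Khintchine inequalities. Our Lemmas~\ref{lem:gain} and~\ref{lem:spectral} take its place.

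\paragraph{Private bandit optimization.} JDP was studied for linear bandits in \cite{SS18} and for very smooth kernels in \cite{D21}. The closest work is \cite{PSZ25}. From it we keep the algorithm, the sensitivity calculation, and the idea of contracting $\cX$ towards a maximizer. The exponential mechanism and its privacy argument are due to \cite{MT07}. The sequel \cite{PSZ26} bounds the cumulative regret of a different algorithm. It works with finite action and context sets and approximate JDP, so it does not imply the theorem considered here.

\paragraph{Random covariance operators.} Rescaling by the regularized population covariance is standard in ridge regression \cite{CDV07,HKZ14}. Lemma~\ref{lem:spectral} is an inequality of Rudelson's type \cite{R99}, and our proof specializes the exchangeable pairs method of Mackey et al.\ \cite{MJCFT14}. The effect behind the counterexample is known as inversion bias \cite{DLDM21,NLLM25}. We are not aware of earlier work on its consequences for USCA.

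\section{Problem Formulation and Preliminaries}

\subsection{RKHS, Mercer Expansion and Information Gain}

Let $\cX\subset\R^d$ and $\cC\subset\R^{d'}$ be compact and convex, where $\cX$ has positive volume and diameter $D$. Write $\nu$ for the uniform distribution on $\cX$, and set $\cW=\cX\times\cC$ and $\varrho=\nu\otimes\kappa$. Let $k$ be a nonzero continuous kernel on $\cW$ with $k(w,w)\le1$, RKHS $\cH_k$, and feature map $\phi(w)=k(\cdot,w)$. Unmarked inner products and norms are those of $\cH_k$, operators carry the operator norm, and $g\otimes g$ denotes the map $h\mapsto\ip{g}{h}g$.

\begin{assumption}\label{as:kernel}
The Mercer expansion $k(w,w')=\sum_j\lambda_j\psi_j(w)\psi_j(w')$ holds on $\cW\times\cW$ with $\{\psi_j\}$ orthonormal in $L_2(\varrho)$, $\sup_{j,w}|\psi_j(w)|\le F$, and $0<\lambda_j\le C_pj^{-\beta_p}$ for some $\beta_p>1$.
\end{assumption}

The functions $\sqrt{\lambda_j}\psi_j$ form an orthonormal basis of $\cH_k$ \cite[Theorem~4.51]{SC08}. In this basis $\mathbf\Lambda=\E_{w\sim\varrho}[\phi(w)\otimes\phi(w)]$ is diagonal with entries $\lambda_j$. For a fixed regularizer $\tau>0$, the maximal information gain is
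\[
\gamma_T=\sup_{w_1,\dots,w_T\in\cW}\tfrac12\log\det\big(\mathbf I_T+\tau^{-1}[k(w_i,w_j)]_{i,j\le T}\big).
\]

\subsection{Joint Differential Privacy}

A database is a sequence $((c_1,y_1),\dots,(c_T,y_T),c_{T+1})$ of contexts and rewards with $|y_t|\le B$. Two databases are $t$-neighbours if they agree outside the pair $(c_t,y_t)$.

\begin{definition}
An algorithm is $\varepsilon$-JDP if, for every $t\le T$, passing to a $t$-neighbour multiplies the probability of any event determined by $(x_{t+1},\dots,x_T,\widehat x_T(c_{T+1}))$ by at most $e^\varepsilon$.
\end{definition}

\subsection{Problem Statement}

The contexts are i.i.d.\ from $\kappa$. The rewards are $y_t=f(x_t,c_t)+\eta_t$, where the noise is i.i.d., has mean zero, and is independent of the contexts and of the learner's coins.

\begin{assumption}\label{as:reward}
We have $\|f\|\le B$ and $|y_t|\le B$, and $f$ is $L_f$-Lipschitz.
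\end{assumption}

\begin{assumption}\label{as:grid}
For each integer $r\ge1$ there is a set $\cU_r\subset\cW$ of size polynomial in $r$ such that $|g(w)-g([w])|\le\|g\|/r$ for all $g\in\cH_k$ and $w\in\cW$, where $[w]$ is a point of $\cU_r$ nearest to $w$.
\end{assumption}

\begin{assumption}\label{as:sampler}
The learner can simulate independent contexts from $\kappa$.
\end{assumption}

These are the hypotheses of \cite{PSZ25}, with two conventions of its proof made explicit: the Mercer expansion refers to the sampling distribution $\varrho$, and $B$ also bounds $\|f\|$.

We use Bernstein's inequality in the following form \cite[Theorem~2.10]{BLM13}. If $U_i$ are independent real random variables with $|U_i|\le M$ and $\sum_i\E U_i^2\le V$, then for every $L>0$,
\begin{align}\label{eq:bern}
\Pr\Big(\Big|\sum_i(U_i-\E U_i)\Big|>\sqrt{2VL}+\frac{ML}{3}\Big)\le2e^{-L}.
\end{align}

\section{Algorithm Description}

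Algorithm~\ref{alg} is the algorithm of \cite{PSZ25}, with $K$ treated as an input.

\begin{algorithm}[H]
\caption{USCA \cite{PSZ25}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: privacy budget $\varepsilon$, integer $K\ge1$
\STATE For $t=1,\dots,T$: see $c_t$, play $x_t\sim\nu$, observe $y_t$, and set $w_t=(x_t,c_t)$
\STATE Simulate $\cZ=(z_1,\dots,z_{KT})$ i.i.d.\ from $\varrho$, independently of the data
\STATE Compute $\mub$ and $\smax$ from \eqref{eq:est}, and set $\xi=\varepsilon/(4B\smax)$
\STATE Given $c_{T+1}$, draw $\widehat x_T(c_{T+1})$ with $\nu$-density proportional to $\exp(\xi\,\mub(\cdot,c_{T+1}))$
\end{algorithmic}
\end{algorithm}

The statistics are
\begin{align}\label{eq:est}
\tZ=\tau\Id+\frac1K\sum_{i=1}^{KT}\phi(z_i)\otimes\phi(z_i),\qquad
\mub=\tZ^{-1}\sum_{t=1}^Ty_t\phi(w_t),\qquad
\smax=\sup_{w\in\cW}\ip{\phi(w)}{\tZ^{-1}\phi(w)}.
\end{align}
The Woodbury identity turns them into the Gram matrix formulas used for computation in \cite{PSZ25}. Simulated points receive no reward, so increasing $K$ costs no queries.

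\section{Performance Analysis}

Fix $\delta\in(0,1)$ and define
\[
s=F^2\sum_j\frac{\lambda_j}{T\lambda_j+\tau},\qquad
L=\Big\lceil\log\frac{2T+8|\cU_{T^2}|}{\delta}\Big\rceil=\cO\Big(\log\frac{2T}{\delta}\Big).
\]
Implicit constants depend only on $k,\varrho,\tau,B,L_f$ and $D$.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:kernel} and \ref{as:reward}--\ref{as:sampler}, there is $T_0=\cO((1+\log(1/\delta))^{\beta_p/(\beta_p-1)})$ such that for all $\varepsilon>0$, $K\ge1$ and $T>T_0$:
\begin{itemize}
\item USCA is $\varepsilon$-JDP;
\item with probability at least $1-\delta$,
\begin{align}\label{eq:main}
\ER=\cO\bigg(\sqrt{\frac{\gamma_TL}{T}}+\frac{\gamma_T^{3/2}L}{KT}+\frac{\gamma_T}{T\varepsilon}\Big(d\log T+\log\frac2\delta\Big)\bigg).
\end{align}
\end{itemize}
In particular, \eqref{eq:target} holds for $K=\lceil T/\gamma_T\rceil$ if $\beta_p\ge4/3$, and for every $\beta_p>1$ if $K\ge\gamma_T/\sqrt T$.
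\end{theorem}

The proof takes place in coordinates where $\bZ=\E\tZ=T\mathbf\Lambda+\tau\Id$ becomes the identity. Put
\[
v_w=\bZ^{-1/2}\phi(w),\qquad\theta=\bZ^{1/2}f,\qquad P=T\mathop{\E}_{z\sim\varrho}[v_z\otimes v_z],\qquad
\Delta=P-\frac1K\sum_{i=1}^{KT}v_{z_i}\otimes v_{z_i}.
\]
These definitions give
\begin{align}\label{eq:basic}
f(w)=\ip{v_w}{\theta},\qquad\|\theta\|\le B\sqrt{T+\tau},\qquad P=\Id-\tau\bZ^{-1}\preceq\Id,\qquad\tZ=\bZ^{1/2}(\Id-\Delta)\bZ^{1/2}.
\end{align}
The first two lemmas say that the rescaled features and the covariance error are small.

\begin{lemma}\label{lem:gain}
For all $w\in\cW$, $\|v_w\|^2\le s\le2F^2(1+1/\tau)\gamma_T/T$. Moreover, $\gamma_T=\cO(T^{1/\beta_p})$.
\end{lemma}

\begin{lemma}\label{lem:spectral}
If $6sL\le K$, then $\Pr(\|\Delta\|^2>17sL/K)\le Tse^{-L}$.
\end{lemma}

The third lemma bounds the estimation error. It isolates the only contribution that needs $K$ to be large, namely
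\[
q(w)=\ip{v_w}{(\Id-\Delta)^{-1}\Delta^2\theta}.
\]

\begin{lemma}\label{lem:error}
Suppose that $68sL\le1$. With probability at least $1-\delta/2$ we have $\|\Delta\|^2\le17sL/K$, $\smax\le2s$, and, for all $w\in\cW$,
\[
|\mub(w)-f(w)-q(w)|\le B\Big(6\sqrt{sL}+2\sqrt{s\tau}+\frac{2(1+1/\tau)}{T}\Big),\qquad
|q(w)|\le34B\sqrt{s(T+\tau)}\,\frac{sL}{K}.
\]
\end{lemma}

Appendix~A proves the lemmas, and Appendices~B and~C prove the two parts of the theorem. The next result, proved in Appendix~D, shows that the threshold $4/3$ is exact.

\begin{proposition}\label{prop:lower}
Fix $\beta_p\in(1,4/3)$ and $\tau,\varepsilon>0$. There are a kernel satisfying Assumptions~\ref{as:kernel} and~\ref{as:grid}, constants $B,c_*>0$, and an infinite sequence of horizons $T$ along which $\gamma_T\asymp T^{1/\beta_p}$, with the following property. For each of these $T$ there is a noiseless instance satisfying Assumption~\ref{as:reward} with $L_f=1$ on which USCA with $K=\lceil T/\gamma_T\rceil$ has
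\[
\Pr\Big(\ER\ge c_*\min\big\{1,\gamma_T^{5/2}/T^2\big\}\Big)\ge c_*.
\]
If $\beta_p<5/4$, one reward function serves for all these $T$.
\end{proposition}

The ratio of $\gamma_T^{5/2}/T^2$ to $\sqrt{\gamma_T/T}$ is of order $T^{2/\beta_p-3/2}$, a positive power of $T$. Hence the proposition contradicts \eqref{eq:target} for every $\delta<c_*$. The gap in \cite{PSZ25} lies in its Lemma~4.4, whose proof controls a quadratic form at one fixed vector and infers a bound on the operator norm of $\tZ^{-1}\bZ-\Id$.

\section{Conclusion}

The accuracy of USCA follows from one decomposition of the error of its estimator. The decomposition also identifies the cost of simulating the covariance, a bias of order at most $\gamma_T^{3/2}/(KT)$ up to a logarithm. The original choice of $K$ suffices for all admissible kernels exactly when $\beta_p\ge4/3$. The choice $K=\lceil\gamma_T/\sqrt T\rceil$ always suffices, and $K=1$ is enough when $\beta_p\ge2$.

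\section*{Appendix A. Spectral Bounds}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
In the Mercer basis, $\|v_w\|^2=\sum_j\lambda_j\psi_j(w)^2/(T\lambda_j+\tau)$. This is at most $s$, and its mean under $\varrho$ is $s/F^2$.

Let $V_t=\tau\Id+\sum_{i<t}\phi(w_i)\otimes\phi(w_i)$ and $u_t=\ip{\phi(w_t)}{V_t^{-1}\phi(w_t)}\le1/\tau$. The determinant formula for rank-one updates and the inequality $\log(1+u)\ge u/(1+u)$ give
\[
2\gamma_T\ge\sum_{t=1}^T\log(1+u_t)\ge\frac{1}{1+1/\tau}\sum_{t=1}^Tu_t.
\]
Completing the square shows that $u_t\ge2\ip{g}{\phi(w_t)}-\ip{g}{V_tg}$ for every $g$. Take $g=\bZ^{-1}\phi(w_t)$. Since $V_t$ is independent of $w_t$ and $\E V_t\preceq\bZ$, we get $\E u_t\ge\E\|v_{w_t}\|^2=s/F^2$. Taking expectations in the display proves the bound on $s$.

Finally, apply Hadamard's determinant inequality in the Mercer basis, first to a truncated expansion and then in the limit. It gives
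\[
2\gamma_T\le\sum_j\log(1+TF^2\lambda_j/\tau)\le\int_0^\infty\log(1+TF^2C_px^{-\beta_p}/\tau)\,dx=\cO(T^{1/\beta_p}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:spectral}]
Write $N=KT$, $\ell=s/K$ and $X_i=K^{-1}v_{z_i}\otimes v_{z_i}$. Then $X_i^2\preceq\ell X_i$, and $\Delta=\sum_i(\E X_i-X_i)$ has trace norm at most $2N\ell$. The moments $m_p=\E\tr\Delta^{2p}$ are therefore finite, and $m_1\le N\ell^2$ by independence.

Let $2\le p\le L$ and $r=2p-1$. Obtain $\Delta'$ from $\Delta$ by replacing $X_1$ with an independent copy $X_1'$, and put $Y=\Delta-\Delta'=X_1'-X_1$. Convexity of $x^{r-1}$ gives $(a-b)(a^r-b^r)\le\frac r2(a-b)^2(a^{r-1}+b^{r-1})$ for real $a,b$. Apply this to the eigenpairs $(a_i,e_i)$ of $\Delta$ and $(b_j,e_j')$ of $\Delta'$, and sum with weights $\ip{e_i}{e_j'}^2$. Since $\ip{e_i}{Ye_j'}=(a_i-b_j)\ip{e_i}{e_j'}$, the result is
\[
\tr[Y(\Delta^r-\Delta'^{\,r})]\le\tfrac r2\tr[Y^2(\Delta^{r-1}+\Delta'^{\,r-1})].
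\]
Swapping $X_1$ and $X_1'$ preserves the joint law, exchanges $\Delta$ with $\Delta'$, and negates $Y$. Also $Y^2\preceq2\ell(X_1+X_1')$ and $\sum_iX_i=P-\Delta$. By symmetry in $i$,
\[
m_p=N\,\E\tr[Y\Delta^r]=\tfrac N2\,\E\tr[Y(\Delta^r-\Delta'^{\,r})]\le\tfrac{Nr}2\,\E\tr[Y^2\Delta^{r-1}]\le r\ell\,\E\tr[(2P-\Delta)\Delta^{2p-2}].
\]
Now $2P-\Delta\preceq(5\,\Id+\Delta^2)/2$, so $m_p\le L\ell(5m_{p-1}+m_p)$. As $L\ell\le1/6$, this gives $m_p\le6L\ell\,m_{p-1}$, and hence $m_L\le N\ell(6L\ell)^L$. By Markov's inequality, $\Pr(\|\Delta\|^2>17L\ell)\le N\ell(6/17)^L\le Tse^{-L}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:error}]
Let $\Gamma$ be the event $\|\Delta\|^2\le17sL/K$. It depends only on $\cZ$ and fails with probability at most $Te^{-L}$. On $\Gamma$ we have $\|\Delta\|\le1/2$, so the vector $h_w=(\Id-\Delta)^{-1}v_w$ has norm at most $2\sqrt s$. The bounds on $\smax=\sup_w\ip{h_w}{v_w}$ and on $q(w)=\ip{h_w}{\Delta^2\theta}$ follow by Cauchy--Schwarz.

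By \eqref{eq:basic}, $\mub(w)=\ip{h_w}{\sum_ty_tv_{w_t}}$ and $P\theta=\theta-\tau\bZ^{-1/2}f$. Together with $h_w=v_w+\Delta v_w+\Delta^2h_w$, these give
\begin{align}\label{eq:decomp}
\mub(w)-f(w)=\underbrace{\Big\langle h_w,\sum_{t=1}^Ty_tv_{w_t}-P\theta\Big\rangle}_{\mathrm I}+\underbrace{\ip{v_w}{\Delta\theta}}_{\mathrm{II}}-\underbrace{\tau\ip{h_w}{\bZ^{-1/2}f}}_{\mathrm{III}}+\,q(w).
\end{align}
Fix $w$, and recall that $T\,\E_{z\sim\varrho}\ip{h}{v_z}^2=\ip{h}{Ph}\le\|h\|^2$ for every fixed $h$.
\begin{itemize}
\item Given any $\cZ$ in $\Gamma$, term I is the centered sum of the independent variables $y_t\ip{h_w}{v_{w_t}}$. By \eqref{eq:bern} with $M=2Bs$ and $V=4B^2s$, we have $|\mathrm I|\le4B\sqrt{sL}$ except with probability $2e^{-L}$.
\item Term II is the centered sum of the independent variables $-K^{-1}f(z_i)\ip{v_w}{v_{z_i}}$. By \eqref{eq:bern} with $M=Bs$ and $V=B^2s$, we have $|\mathrm{II}|\le2B\sqrt{sL}$ except with probability $2e^{-L}$.
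\item On $\Gamma$ we have $|\mathrm{III}|\le2B\sqrt{s\tau}$, because $\bZ\succeq\tau\Id$.
\end{itemize}
So $\Gamma$ occurs and these bounds hold on all of $\cU_{T^2}$, except with probability $(T+4|\cU_{T^2}|)e^{-L}\le\delta/2$.

It remains to leave the grid. We have $\|\mub\|\le BT/\tau$ from \eqref{eq:est}, and on $\Gamma$ the function $q=\bZ^{-1/2}(\Id-\Delta)^{-1}\Delta^2\theta$ has norm at most $B\sqrt{1+T/\tau}$. Thus $\|\mub-f-q\|\le2B(1+T/\tau)$. By Assumption~\ref{as:grid} with $r=T^2$, passing from $[w]$ to $w$ costs at most $2B(1+1/\tau)/T$.
\end{proof}

\section*{Appendix B. Privacy Constraints}

\begin{proof}[Proof of Theorem~\ref{thm:main}, privacy]
Condition on $x_1,\dots,x_T$ and $\cZ$. Their joint law does not depend on the database, and they determine $\tZ$ and $\xi$. By Cauchy--Schwarz, each summand of $\mub(w)=\sum_ty_t\ip{\phi(w)}{\tZ^{-1}\phi(w_t)}$ has absolute value at most $B\smax$. Passing to a $t$-neighbour alters one summand, so it moves $\xi\mub$ by at most $\varepsilon/2$ at every point. Both $e^{\xi\mub(\cdot,c_{T+1})}$ and its integral change by a factor of at most $e^{\varepsilon/2}$, so the output density changes by a factor of at most $e^\varepsilon$. Integrating over $x_1,\dots,x_T$ and $\cZ$ gives $\varepsilon$-JDP.
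\end{proof}

\section*{Appendix C. Utility Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:main}, error rate]
Lemma~\ref{lem:gain} gives $s=\cO(T^{1/\beta_p-1})$, so $68sL\le1$ for all $T$ beyond a threshold $T_0$ of the stated size. Condition on the data and on $\cZ$, in the event of Lemma~\ref{lem:error}. Since $s=\cO(\gamma_T/T)$,
\[
\alpha:=\sup_w|\mub(w)-f(w)|=\cO\bigg(\sqrt{\frac{\gamma_TL}T}+\frac{\gamma_T^{3/2}L}{KT}\bigg),\qquad\frac1\xi\le\frac{8Bs}\varepsilon=\cO\Big(\frac{\gamma_T}{T\varepsilon}\Big).
\]
Fix a context $c$, let $x^*$ maximize $f(\cdot,c)$, and write $f^*=f(x^*,c)$ and $R_c(x)=f^*-f(x,c)$. The set $x^*+(\cX-x^*)/T$ lies in $\cX$ by convexity and has $\nu$-measure $T^{-d}$. On this set $\mub(\cdot,c)\ge f^*-\alpha-L_fD/T$, while $R_c+\mub(\cdot,c)\le f^*+\alpha$ everywhere. Therefore
\[
\E\,e^{\xi R_c(\widehat x_T(c))}=\frac{\int e^{\xi(R_c(x)+\mub(x,c))}\,\nu(dx)}{\int e^{\xi\mub(x,c)}\,\nu(dx)}\le T^de^{\xi(2\alpha+L_fD/T)}.
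\]
This holds for every $c$. Averaging over $c\sim\kappa$ and using Jensen's inequality bounds $\E\,e^{\xi\,\ER}$ by the same quantity. By Markov's inequality, except with probability $\delta/2$,
\[
\ER\le2\alpha+\frac{L_fD}T+\frac{d\log T+\log(2/\delta)}{\xi},
\]
which proves \eqref{eq:main}.

The middle term of \eqref{eq:main} equals $L\sqrt{\gamma_T/T}\cdot\gamma_T/(K\sqrt T)$. The last factor is at most $1$ if $K\ge\gamma_T/\sqrt T$. If $K=\lceil T/\gamma_T\rceil$, it is at most $\gamma_T^2/T^{3/2}$, which is bounded for $\beta_p\ge4/3$ by Lemma~\ref{lem:gain}.
\end{proof}

\section*{Appendix D. A Counterexample for $\beta_p<4/3$}

We prove Proposition~\ref{prop:lower} by arranging for $q$ to have a tall peak at a suboptimal action. Write $\beta=\beta_p$. There is a single context, and we identify $\cW$ with $\cX=[0,3]\times[0,1]$, whose points we write as $(x,u)$.

\paragraph{The kernel.} Let $\cN=\{2!,3!,4!,\dots\}$. We build a block of $n$ eigenfunctions for each $n\in\cN$. For $n=2$, take an $L_2(\varrho)$-orthonormal basis $\psi_{2,1},\psi_{2,2}$ of the span of $1$ and $(x-2)_+$. For $n>2$ and $1\le j\le n$, set
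\begin{align*}
e_j(x)&=\sqrt2\sin(\pi(j+1)x)\mathbf 1_{[0,1]}(x),&\bar e&=n^{-1/2}\textstyle\sum_{j\le n}e_j,\\
g(x)&=\sin(\pi x)\mathbf 1_{[0,1]}(x)+\sqrt n\sin(\pi n(x-1))\mathbf 1_{[1,1+1/n]}(x),&\varphi_j&=e_j+n^{-1/2}(g-\bar e).
\end{align*}
The functions $g,e_1,\dots,e_n$ are orthonormal in $L_2(dx)$, and hence so are $\varphi_1,\dots,\varphi_n$. The latter are bounded by $4$, are $\cO(n)$-Lipschitz, vanish on $[2,3]$, and satisfy
\begin{align}\label{eq:block}
\varphi_j\Big(1+\frac1{2n}\Big)=1,\qquad\sum_j\varphi_j=\sqrt n\,g,\qquad\sum_j\varphi_j^2=\sum_je_j^2+g^2-\bar e^2.
\end{align}
Let $\chi_n(u)=\cos(2\pi nu)+\cos(4\pi nu)$ and $\psi_{n,j}(x,u)=\sqrt3\,\varphi_j(x)\chi_n(u)$. The $\chi_n$ are orthonormal on $[0,1]$ and have mean zero. So all the $\psi_{n,j}$ together form a uniformly bounded orthonormal system in $L_2(\varrho)$. Define
\[
\Pi_n(w,z)=\sum_{j\le n}\psi_{n,j}(w)\psi_{n,j}(z),\qquad k=c_0\sum_{n\in\cN}n^{-\beta}\,\Pi_n.
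\]
The series converges uniformly, and we choose $c_0>0$ so that $k(w,w)\le1$. The blocks up to $n$ contain at most $2n$ functions, so Assumption~\ref{as:kernel} holds. Furthermore,
\begin{align}\label{eq:holder}
\|\phi(w)-\phi(z)\|^2\lesssim\sum_{n\in\cN}n^{1-\beta}\min\{1,n^2\|w-z\|_2^2\}\le\|w-z\|_2^{(\beta-1)/2}\sum_{n\in\cN}n^{(1-\beta)/2}.
\end{align}
The last sum is finite, so regular grids verify Assumption~\ref{as:grid}.

The rewards are noiseless values of $f=1+a(x-2)_+$, with $a\in[0,1]$ chosen below. These functions are $1$-Lipschitz, and their RKHS norms lie below a common constant $B$. All estimates that follow are uniform in $a$.

\paragraph{The scales.} Let $n\to\infty$ in $\cN$ and take $T=\lceil n^\beta\rceil$. Then
\[
G(w,z):=T\ip{v_w}{v_z}=\sum_{m\in\cN}p_m\Pi_m(w,z),\qquad p_m=\frac{Tc_0m^{-\beta}}{Tc_0m^{-\beta}+\tau}.
\]
Here $p_n\asymp1$. Since ratios of consecutive elements of $\cN$ tend to infinity,
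\begin{align}\label{eq:others}
\sum_{m\ne n}mp_m\lesssim\sum_{m<n}m+n^\beta\sum_{m>n}m^{1-\beta}=o(n),
\end{align}
where $m$ ranges over $\cN$. Thus $s\asymp n/T$, and Lemma~\ref{lem:gain} gives $\gamma_T\asymp n$ and $K\asymp T/n$. Also $\|v_w\|\|\theta\|=\cO(\sqrt n)$ for all $w$. With $\ell=s/K$, put
\[
b=\ell\sqrt n\asymp\frac{n^{3/2}}{KT}\asymp\frac{\gamma_T^{5/2}}{T^2}\asymp n^{5/2-2\beta},\qquad w^\circ=\Big(1+\frac1{2n},0\Big),\qquad S=\ip{\Delta v_{w^\circ}}{\Delta\theta}.
\]

\paragraph{The peak.} By independence, $\E\Delta^2=\frac TK\E[\|v_z\|^2\,v_z\otimes v_z]-P^2/(KT)$. Consequently,
\[
KT\,\E S=\int G(w^\circ,z)\,G(z,z)\,f(z)\,\varrho(dz)+\cO(\sqrt n).
\]
The first factor of the integrand is $\cO(\sqrt n)$ in $L_2(\varrho)$, and the second is uniformly $\cO(n)$. By \eqref{eq:others}, replacing $G$ with $p_n\Pi_n$ changes them by $o(\sqrt n)$ and $o(n)$ in these norms, and so changes the integral by $o(n^{3/2})$. On the support of block $n$ we have $f=1$. Using \eqref{eq:block} and $\int_0^1\chi_n^3=3/4$, we find
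\[
\int\Pi_n(w^\circ,z)\,\Pi_n(z,z)\,\varrho(dz)=\frac92\sqrt n\int_0^3g\Big(\sum_je_j^2+g^2-\bar e^2\Big)dx\ge\frac92\sqrt n\Big(\frac{2n}\pi-1\Big).
\]
The inequality holds because $g\ge0$, $\int g\bar e^2\le1$, and $\int ge_j^2=\frac2\pi\big(1+\frac1{4(j+1)^2-1}\big)$. Hence $\E S\gtrsim b$.

For fixed $h$, the vector $\Delta h$ is the sum of the independent centered vectors $Y_i=(\E X_i-X_i)h$, with $X_i$ as in Appendix~A. They satisfy $\|Y_i\|\le\ell\|h\|$ and $\sum_i\E\|Y_i\|^2\le\ell\|h\|^2$. Expanding the fourth power, and using $\ell\le1$ for large $n$, gives
\[
\E\|\Delta h\|^4\le3\Big(\sum_i\E\|Y_i\|^2\Big)^2+\sum_i\E\|Y_i\|^4\le4\ell^2\|h\|^4.
\]
By Cauchy--Schwarz, $\E S^2\le4\ell^2\|v_{w^\circ}\|^2\|\theta\|^2\lesssim b^2$. The Paley--Zygmund inequality $\Pr(S\ge\E S/2)\ge(\E S)^2/(4\E S^2)$ now provides constants $c_1,c_2>0$, independent of $a$, such that $\Pr(S\ge5c_1b)\ge c_2$ for large $n$. Choose $a=\min\{1,c_1b\}$.

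\paragraph{The recommendation.} Apply Lemma~\ref{lem:error} with $\delta=1/T$, so that $L=\cO(\log n)$. On its event:
\begin{itemize}
\item $\sup_w|\mub(w)-f(w)-q(w)|=\cO(\sqrt{nL/T})$, which is $o(b)$ because $\beta<4/3$;
\item $q(w^\circ)-S=\ip{v_{w^\circ}}{(\Id-\Delta)^{-1}\Delta^3\theta}=\cO(\sqrt n(\ell L)^{3/2})=o(b)$;
\item where $x\ge2$ only block $2$ is nonzero, so $\|v_w\|^2=\cO(1/T)$ and $q(w)=\cO(\ell L)=o(b)$.
\end{itemize}
For large $n$ it follows that, with probability at least $c_2/2$, this event holds and
\[
\mub(w^\circ)\ge1+4c_1b,\qquad\mub\le1+2c_1b\quad\text{on }\{x\ge2\}.
\]
Since $\|\mub\|\le BT/\tau$, \eqref{eq:holder} shows that $\mub\ge1+3c_1b$ on a neighbourhood of $w^\circ$ of measure at least $n^{-C}$, for a constant $C$. The recommendation then falls in $\{x\ge2\}$ with probability at most $n^Ce^{-c_1\xi b}$. This tends to zero, because $\xi b\ge\varepsilon b/(8Bs)\asymp n^{3/2-\beta}$.

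Every action with $x<2$ has error exactly $a$. Therefore $\Pr(\ER=\min\{1,c_1b\})\ge c_2/4$ for all large $n\in\cN$. If $\beta<5/4$, then $b\to\infty$, so $a=1$ for all large $n$. This proves Proposition~\ref{prop:lower}.\hfill$\square$

\end{document}
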